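# Graphon Mean-Field Logit Dynamic: A Short Proof of Well-Posedness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The graphon mean-field logit dynamic is a stationary mean-field game governed by a continuum of Hamilton–Jacobi–Bellman (HJB) equations. Yoshioka proved that this system has a unique bounded solution when the utility is bounded and Lipschitz continuous in total variation and the discount rate is sufficiently high. We give a short, self-contained proof of this theorem by taking the equilibrium utility as the unknown. The logarithmic term then drops out of the fixed-point problem, and a single contraction estimate suffices, with no a priori bound or truncation. Under the same assumptions on the utility, the proof needs only $L_U\sup_y\eta_y\delta_y/(1+\delta_y)^2<1$. Here $L_U$ is the Lipschitz constant, and $\delta_y$ and $\eta_y$ are the discount rate and entropic parameter of agent type $y$. This condition is weaker than the original one, and an example shows that the constant 1 cannot be increased.

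## 1. Introduction

### 1.1 Background

Logit dynamics describe agents who revise their actions through a softmax function of their utility [1]. Yoshioka [2] introduced a mean-field game version for heterogeneous agents, the graphon mean-field logit dynamic (G-MFLD), and reduced it to one nonlinear integral equation, called the HJB system. The main theorem of that paper [2, Proposition 1] states that this system has a unique bounded solution when the discount rate is high. Large discounting is also assumed for a related replicator model [3].

The proof in [2], the only one we know, iterates on the value function. It derives an a priori bound, truncates the equation at that bound, estimates the utility term and the logarithmic term separately, and finally removes the truncation. The Lipschitz constants obtained in this way depend exponentially on the upper bound of the utility.

Several other studies are close to ours. For a forward-looking evolutionary model of homogeneous agents, Yoshioka [4, Section 3.6.3] already expresses the value function explicitly through the utility, with the factor $\delta/(1+\delta)$ in the exponent. We claim no novelty for that type of formula. The Lipschitz estimate for the logit function that we use is due to Simon [5], and a finite-state version appears in Akbaş et al. [6]. Contraction through the softmax function at high temperature is a standard approach to entropy-regularized mean-field games [6,7]. Wang [8] gives sharp Euclidean thresholds for finite-dimensional affine logit equations.

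### 1.2 Aim and contribution

Our aim is to prove the theorem of [2] in full with as little work as possible. The value function differs from a multiple of the utility by a term that does not depend on the action. The logit function ignores such a term, so it can be left out of the fixed-point problem and recovered afterward from a linear equation. What remains is a contraction on the whole space of bounded functions.

Our contribution is this reduction of the coupled G-MFLD and the resulting proof. Apart from elementary integration, it uses only Banach's fixed-point theorem. It also yields a weaker sufficient condition and a better bound on the solution.

**Section 2** recalls the estimate for the logit function. **Section 3** states the HJB system and our results, and **Section 4** concludes. All proofs are in the **Appendix**, including that of Simon's estimate.

## 2. Logit function

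Let $\Omega=[0,1]$ be the space of actions. For a bounded Borel function $f$ on $\Omega$, the logit function is the probability density

$$\mathfrak L[f](x)=\frac{e^{f(x)}}{\int_\Omega e^{f(z)}\,\mathrm dz}.$$

***Lemma 1*** (Simon [5])

*For all bounded Borel functions $f,g$ on $\Omega$,*

$$\int_\Omega\big|\mathfrak L[f]-\mathfrak L[g]\big|\,\mathrm dx\le\sup_\Omega|f-g|.$$

## 3. Graphon mean-field logit dynamic

### 3.1 Preliminaries and utility

Let $I=[0,1]$ be the space of agent types and $\Xi=\Omega\times I$. We write $B(\Xi)$ for the Banach space of bounded Borel functions on $\Xi$ with the supremum norm $\|\cdot\|_\infty$. We write $\mathcal P^{(I)}$ for the set of Borel families $\{\mu(y,\mathrm dx)\}_{y\in I}$ of probability measures on $\Omega$, with the distance

$$\|\mu-\nu\|^{(I)}_{\mathrm{TV}}=\sup_{y\in I}\ \sup_{|f|\le1}\left|\int_\Omega f(x)\,\big(\mu(y,\mathrm dx)-\nu(y,\mathrm dx)\big)\right|.$$

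The data are an initial distribution $\mu_0\in\mathcal P^{(I)}$, Borel functions $\delta_y>0$ and $\eta_y>0$ of $y\in I$, and a utility $U:\Xi\times\mathcal P^{(I)}\to\mathbb R$ that is Borel in $(x,y)$. A graphon, if present, enters only through $U$. The following assumption is that of [2].

***Assumption 1***

*There are constants $\bar U,L_U>0$ such that, for all $(x,y)\in\Xi$ and $\mu,\nu\in\mathcal P^{(I)}$,*

$$0\le U(x,y,\mu)\le\bar U,\qquad |U(x,y,\mu)-U(x,y,\nu)|\le L_U\|\mu-\nu\|^{(I)}_{\mathrm{TV}}.$$

***Remark 1*** Measurability is left implicit in [2]. Our proofs are unchanged if measurability in $y$ is dropped throughout and functions are only required to be measurable in $x$ for each $y$.

### 3.2 HJB system

Set $a_y=\delta_y/(1+\delta_y)$. A function $\Phi\in B(\Xi)$ generates the action distribution $m[\Phi]\in\mathcal P^{(I)}$ given by

$$m[\Phi](y,\mathrm dx)=a_y\,\mu_0(y,\mathrm dx)+(1-a_y)\,\mathfrak L[\eta_y\Phi(\cdot,y)](x)\,\mathrm dx. \tag{1}$$

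The HJB system [2, Eq. (23)] is

$$\Phi(x,y)=U(x,y,m[\Phi])+\frac1{\delta_y\eta_y}\ln\int_\Omega e^{\eta_y\{\Phi(z,y)-\Phi(x,y)\}}\,\mathrm dz\quad\text{for all }(x,y)\in\Xi. \tag{2}$$

We also use the notation

$$\Lambda[\Phi](y)=\frac1{\eta_y}\ln\int_\Omega e^{\eta_y\Phi(z,y)}\,\mathrm dz.$$

Since $\Omega$ has measure one, $\Lambda[\Phi](y)$ lies between the infimum and supremum of $\Phi(\cdot,y)$. When arguments are omitted, $a$, $\delta$, and $\Lambda[\Phi]$ are regarded as functions on $\Xi$ that depend on $y$ alone.

### 3.3 Mathematical analysis

#### 3.3.1 Well-posedness

The following **Proposition 1** is our main result.

***Proposition 1***

*Suppose that **Assumption 1** holds and that*

$$\kappa:=L_U\sup_{y\in I}\frac{\eta_y\delta_y}{(1+\delta_y)^2}<1. \tag{3}$$

*Then the HJB system (2) has exactly one solution $\Phi\in B(\Xi)$, and $0\le\Phi\le\bar U$.*

This contains the theorem of [2]. Let $\underline\delta=\inf_y\delta_y$, $\bar\delta=\sup_y\delta_y$, and $\bar\eta=\sup_y\eta_y$. That theorem asserts unique solvability in $B(\Xi)$, with $0\le\Phi\le(\bar\delta/\underline\delta)\bar U$, under **Assumption 1** and

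$$\frac{2\bar\eta L_U}{\underline\delta+1}\,e^{2\bar\eta(\bar\delta/\underline\delta)\bar U}+\frac1{\underline\delta}\Big(1+e^{\bar\eta(\bar\delta/\underline\delta)\bar U}\Big)<1. \tag{4}$$

Condition (4) implies (3), because it gives $\kappa\le\bar\eta L_U/(\underline\delta+1)<1/2$. Moreover, $\bar U\le(\bar\delta/\underline\delta)\bar U$.

***Remark 2*** Condition (4) forces $\underline\delta>2$, and uniqueness for small discount rates was left open in [2, Remark 5]. Condition (3) holds for arbitrary discount rates if $\bar\eta L_U<4$. For any fixed finite $\bar\eta L_U$, it also holds when $\bar\delta$ is sufficiently small.

#### 3.3.2 Sharpness

The next result is not needed for **Proposition 1**. It shows that the constant 1 in (3) cannot be increased, using the classical Curie–Weiss example (see also the two-action model in [8]).

***Proposition 2***

*Let $\delta,\eta,L_U>0$ be constants with $L_U\eta\delta/(1+\delta)^2>1$, and let $\mu_0(y,\mathrm dx)=\mathrm dx$. Then there is a utility satisfying **Assumption 1** with this $L_U$ for which (2) has at least three solutions in $B(\Xi)$.*

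## 4. Conclusion

For a bounded utility that is Lipschitz continuous in total variation, unique solvability of the G-MFLD under (3) follows from a change of unknown and one contraction estimate. The reduction also identifies the equilibrium. By Step 1 of the proof below, the action distribution solves the discounted logit dynamic [2, Eq. (30)] with $\eta_y$ replaced by $\eta_y\delta_y/(1+\delta_y)$. We have not treated the borderline case $\kappa=1$, and uniqueness for $\kappa>1$ requires further assumptions on the utility.

## Appendix

### A.1 Proofs

***Proof of Lemma 1***

For $t\in[0,1]$, set $h=f-g$, $p_t=\mathfrak L[g+th]$, and $\bar h_t=\int_\Omega hp_t\,\mathrm dx$. Since $f$ and $g$ are bounded, we may differentiate under the integral sign, which gives $\partial_tp_t=(h-\bar h_t)p_t$. By the Cauchy–Schwarz inequality,

$$\int_\Omega|\partial_tp_t|\,\mathrm dx\le\left(\int_\Omega(h-\bar h_t)^2p_t\,\mathrm dx\right)^{1/2}=\left(\int_\Omega h^2p_t\,\mathrm dx-\bar h_t^2\right)^{1/2}\le\sup_\Omega|h|.$$

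Integrating over $t\in[0,1]$ proves the lemma. □

***Proof of Proposition 1***

Define $T:B(\Xi)\to B(\Xi)$ by $T[V]=U(\cdot,\cdot,m[aV])$.

***Step 1: Solutions of (2) correspond one-to-one to fixed points of $T$***

The logarithmic term in (2) equals $(\Lambda[\Phi]-\Phi)/\delta$, so (2) is equivalent to

$$(1+\delta)\Phi=\delta\,U(\cdot,\cdot,m[\Phi])+\Lambda[\Phi]. \tag{5}$$

If $c\in B(\Xi)$ depends on $y$ alone, the definitions give

$$m[\Phi+c]=m[\Phi],\qquad\Lambda[\Phi+c]=\Lambda[\Phi]+c. \tag{6}$$

Let $\Phi$ be a solution and set $V=U(\cdot,\cdot,m[\Phi])$. By (5), $\Phi=aV+c$, where $c=\Lambda[\Phi]/(1+\delta)$ depends on $y$ alone. By (6), $m[\Phi]=m[aV]$, and hence $V=T[V]$.

Conversely, let $V=T[V]$ and consider $\Phi=aV+c$ with $c$ depending on $y$ alone. By (6), we have $U(\cdot,\cdot,m[\Phi])=V$, and (5) reads

$$\delta V+(1+\delta)c=\delta V+\Lambda[aV]+c,\qquad\text{that is,}\qquad\delta c=\Lambda[aV].$$

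Thus each fixed point $V$ corresponds to exactly one solution,

$$\Phi=aV+\frac1\delta\Lambda[aV]. \tag{7}$$

Since $V=T[V]$ takes values in $[0,\bar U]$, this function is bounded, with $0\le\Phi\le a\bar U+a\bar U/\delta=\bar U$.

***Step 2: $T$ is a contraction***

For $V_1,V_2\in B(\Xi)$, **Assumption 1**, (1), and **Lemma 1** give

$$\begin{aligned}\|T[V_1]-T[V_2]\|_\infty&\le L_U\sup_{y\in I}\,(1-a_y)\int_\Omega\big|\mathfrak L[\eta_ya_yV_1(\cdot,y)]-\mathfrak L[\eta_ya_yV_2(\cdot,y)]\big|\,\mathrm dx\\&\le L_U\sup_{y\in I}\big\{(1-a_y)\eta_ya_y\big\}\,\|V_1-V_2\|_\infty=\kappa\,\|V_1-V_2\|_\infty.\end{aligned}$$

Since $\kappa<1$, Banach's fixed-point theorem shows that $T$ has exactly one fixed point. Step 1 completes the proof. □

***Proof of Proposition 2***

Let $s=-1$ on $[0,1/2]$ and $s=1$ on $(1/2,1]$. The utility

$$U(x,y,\mu)=L_U\left(1+s(x)\int_\Omega s(z)\,\mu(y,\mathrm dz)\right)$$

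satisfies **Assumption 1** with $\bar U=2L_U$. For $r\in\mathbb R$, let $V_r(x,y)=L_U(1+rs(x))$. By (1),

$$T[V_r]=V_{F(r)},\qquad F(r)=(1-a)\tanh(a\eta L_Ur).$$

The function $F$ is odd, continuous, and bounded, and $F'(0)=L_U\eta\delta/(1+\delta)^2>1$. It therefore has fixed points $0$ and $\pm r_*$ for some $r_*>0$. Step 1 above does not use (3), so these give three distinct solutions of (2). □
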